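# Graph Sketches: Cut Sparsification of Weighted Turnstile Streams in Optimal Space for Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear sketch of a graph can be maintained while edge weights are raised and lowered in arbitrary steps. Ahn, Guha, and McGregor showed that a sketch of near-linear size yields a cut sparsifier of an unweighted graph. Recent work extends this to weighted graphs, with the space determined only up to polylogarithmic factors.

We determine it up to a constant factor for every fixed accuracy $\epsilon\le1/2$ and integer weights up to $2^{\sqrt n}$. For a graph on $n$ nodes with final weights in $\{0,\dots,W\}$, where $W\le2^n$, we show that $O(\epsilon^{-2}n\log^2n)$ non-adaptive linear measurements yield, with high probability, a reweighted subgraph preserving all cuts within $1\pm\epsilon$. The resulting one-pass algorithm runs in polynomial time and uses $O(\epsilon^{-2}n\log^2n\log(nW))$ bits, including its random bits. For $W\le2^{\sqrt n}$ we prove that $\Omega(n\log^2n\log(nW))$ bits are needed to output such a subgraph. For $n\le W\le2^{\sqrt n}$ and all $n^{-1/3}\le\epsilon\le1/2$, our space is within a factor $O(\log n)$ of optimal.

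**Keywords:** data streams, graph sketching, sparsification, weighted graphs

## 1. INTRODUCTION

The edge weights of a massive graph are often running totals, such as the traffic between two addresses or the balance between two accounts. No single record reveals the final weight of an edge. Linear sketches suit such data, because each record can be added to the sketch without knowledge of the others.

Ahn, Guha, and McGregor [2] showed that a sketch can preserve every cut. Their main theorem gives a one-pass $\epsilon$-sparsification of an unweighted dynamic graph in $O(n(\log^6n+\epsilon^{-2}\log^5n))$ space. For polynomial weights they keep one sketch per weight class and use $O(n(\log^7n+\epsilon^{-2}\log^6n))$ space. This step is not linear, since it requires each update to announce the full weight of its edge.

We show that weights affect only the length of the counters in the sketch, and not their number. For polynomial weights and arbitrary updates, $O(\epsilon^{-2}n\log^3n)$ bits suffice. For fixed $\epsilon$, this much is already needed to find a spanning forest of an unweighted graph [25].

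### 1.1 Applications of Weighted Sketches

Our sketch applies to turnstile streams of any length, including those in which intermediate weights are negative or very large. It also applies when the weight of an edge is split among several sites, because sketches built from a common seed can be added. Finally, the sketch has one part per node, and that part depends only on the incident weights. Given shared randomness and polynomial weights, a coordinator can therefore build a sparsifier from one message of $O(\epsilon^{-2}\log^3n)$ bits per node.

### 1.2 Related Work

Cut sparsifiers are due to Benczúr and Karger [6], and graph sketching began with [1, 2]. Further sketches are known for cut sparsifiers [14], spectral sparsifiers [19, 20], and connectivity certificates [26]. These treat unweighted graphs, or weighted graphs through weight classes.

For arbitrary weight updates, Chen, Khanna, and Li [10] obtained cut sparsifiers in $\tilde O(\epsilon^{-3}n)$ space. The best previous bound, and the work closest to ours, is the $\tilde O(\epsilon^{-2}n)$-bit algorithm of Lin, Mirrokni, and Woodruff [22] for polynomial weights. It oversamples by a factor $\Theta(\epsilon^{-2}\log^2n)$, keeps hash tables at every level of a subsampling hierarchy, and uses $\Theta(\log(nW))$ independent sketches to obtain a rough sparsifier. We oversample by $O(\epsilon^{-2}\log n)$, have no hierarchy, and use one rough sketch. Their algorithm has polylogarithmic update time and near-linear recovery time, whereas our running times are only polynomial.

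Spectral sparsifiers cannot give our bound, since for weighted graphs they need polynomially more measurements [9]. For the minimum cut alone, $\tilde O(n/\epsilon)$ bits suffice [23]. The known lower bounds for sparsification are $\Omega(n\log^3n)$ bits, through spanning forests [25], and $\Omega(\epsilon^{-2}n\log n)$ bits for $\epsilon=\omega(n^{-1/4})$ [4, 8].

We use several existing ideas:

- Reading edges through the minimum cuts of a rough sparsifier comes from [2].
- Shrinking a regularizer step by step comes from [19, 21], and [22] uses a star for this purpose.
- Separate counters for testing noise, selecting an edge, and estimating it also appear in [22].
- Scaling by inverse uniform variables is precision sampling [5, 18].
- Our rough decoder is a form of iterative hard thresholding [7].

### 1.3 Our Results and Roadmap

Section 2 fixes notation, and Section 3 proves a union bound over cuts that the algorithms need. Our results follow. Throughout, $\epsilon\le1/2$, the stream is independent of the algorithm's random bits, and a sparsifier must be a reweighted subgraph, as in [2].

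1. *Sparsification (Section 4).* For $W\le2^n$, we recover an $\epsilon$-sparsification with $O(\epsilon^{-2}n\log n)$ edges from $O(\epsilon^{-2}n\log^2n)$ measurements, with high probability. The total space is $O(\epsilon^{-2}n\log^2n\log(nW))$ bits (Theorem 4.3). There are two main steps. The first shows that one small sketch can be decoded repeatedly along adaptively chosen cuts. The second is an estimator that stays unbiased although edges are selected from noisy readings.

2. *Lower bounds (Section 5).* For $W\le2^{\sqrt n}$, every one-pass algorithm needs $\Omega(n\log^2n\log(nW))$ bits (Theorem 5.1). For fixed $\epsilon$ and such $W$, the space complexity is therefore
$$\Theta\big(n\log^2n\,\log(nW)\big).$$
If also $W\ge n$ and $\epsilon\ge n^{-1/3}$, then $\Omega(\epsilon^{-2}n\log n\log W)$ bits are needed (Theorem 5.2). For $\epsilon=o(1)$ in this range, a gap of $O(\min\{\epsilon^{-2},\log n\})$ remains open.

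## 2. PRELIMINARIES

### 2.1 Model Definitions

Let $V=[n]$. A *pair* is a two-element subset of $V$, and an *edge* is a pair of positive weight. For a pair $e=\{u,v\}$ with $u<v$ and a set $S\subseteq V$, let $\chi_e(S)=\mathbf 1_S(u)-\mathbf 1_S(v)$.

**DEFINITION 1 (TURNSTILE GRAPH STREAM).** *All weights start at zero. Each update adds an integer to the weight of one pair. The final weights $w_e$ lie in $\{0,\dots,W\}$ and define the graph $G$.*

**DEFINITION 2 (NODE SKETCH).** *Given a coefficient vector $\psi_e$ for each pair, node $v$ stores $y_v=\sum_e\chi_e(\{v\})w_e\psi_e$. Summing over $v\in S$ gives*
$$y(S)=\sum_e\chi_e(S)\,w_e\psi_e .$$

We assume $n$ is large. "With high probability" means with probability at least $1-n^{-\kappa}$ for any desired constant $\kappa$, on which other constants may depend.

### 2.2 Graph Definitions and Notation

All graphs have nonnegative rational weights. Let $\delta S$ be the set of pairs separated by $S$, and let $c_G(S)=w(\delta S)$. The connectivity $\lambda_e$ of a pair is the least value of a cut separating it. Thus $w_e\le\lambda_e\le c_G(S)$ for $e\in\delta S$. We omit $G$ when it is clear. For $j\in\mathbb Z$, put
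$$E_j=\{e:2^j\le\lambda_e<2^{j+1}\},\qquad c_j(S)=w(E_j\cap\delta S).$$
Then $\sum_jc_j(S)=c(S)$, and $E_j\cap\delta S$ is empty when $2^j>c(S)$.

**DEFINITION 3 (SPARSIFICATION).** *An $\epsilon$-sparsification of $G$ is a subgraph $H$ with new positive weights such that $|c_H(S)-c_G(S)|\le\epsilon\,c_G(S)$ for all $S$.*

### 2.3 Algorithmic Preliminaries

We use three published facts about graphs.

**THEOREM 2.1.**

(a) ([11], applied to $G[U]$.) *For $U\subseteq V$, the sum of $w_e/\lambda_e$ over the edges inside $U$ is at most $|U|$.*

(b) (Splitting off [24].) *In a multigraph with all degrees even, the edges at any node $s$ can be paired so that replacing each pair $us,sv$ by $uv$ preserves all connectivities among the other nodes.*

(c) (Steiner forest integrality gap [3, 15].) *Let a multigraph have nonnegative edge lengths with total $\ell$. For any collection of pairs of connectivity at least $K$, some forest of length at most $2\ell/K$ connects each of them.*

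Let $N=n^4$. A *multiplier* is a random variable $t=\lfloor N^2/U\rfloor/N$, with $U$ uniform in $[N]$. Note that $1\le t\le N$.

**LEMMA 2.1.** *Let $w\ge0$ and $z=wt$. For $x>0$,*
$$\mathbb P[z\ge x]\le w/x,\qquad\mathbb E\min\{z,x\}^2\le2wx .$$
*If $f$ vanishes below some $x_0>w$ and has total variation $v$, then*
$$\Big|\mathbb Ef(z)-w\int_0^\infty f(x)x^{-2}dx\Big|\le2v/N .$$

PROOF. Since $N/U-1/N\le t\le N/U$, we have $1/x-2/N\le\mathbb P[t\ge x]\le1/x$ for $x\ge1$. This gives the first bound, and integrating the tail gives the second. For $w>0$, the distribution function of $z$ is within $2/N$ of that of the density $w/x^2$ on $[w,\infty)$. Integration by parts gives the third bound, which is trivial for $w=0$. □

**LEMMA 2.2.** *Let $Y_1,Y_2,\dots$ be a finite adapted sequence, and let $\mathbb E_i$ denote expectation given the past before step $i$. Suppose $\mathbb E_i[Y_i^2e^{\theta|Y_i|}]\le v_i$ for fixed numbers $\theta>0$ and $v_i$. Then for $x\ge0$,*
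$$\mathbb P\Big[\Big|\sum_i(Y_i-\mathbb E_iY_i)\Big|>\theta\sum_iv_i+x/\theta\Big]\le2e^{-x}.$$

PROOF. The inequality $e^y\le1+y+y^2e^{|y|}$ gives $\mathbb E_ie^{\pm\theta(Y_i-\mathbb E_iY_i)}\le e^{\theta^2v_i}$. Multiply over $i$ and apply Markov's inequality. □

## 3. A UNION BOUND OVER CUTS

Fung, Hariharan, Harvey, and Panigrahi [11] bound the number of ways in which small cuts can meet one class $E_j$. Applying their bound to each class separately would cost us an extra factor of $\log n$. We keep their classes and their use of splitting off, but charge all classes to one entropy budget.

**THEOREM 3.1.** *Fix a graph and $\alpha,\beta\ge0$. For each nonempty $E_j$ and each $S$, let $Z_j(S)$ be a random variable that depends on $S$ only through $(\chi_e(S))_{e\in E_j}$. Suppose that*
$$\mathbb P\big[|Z_j(S)|>\alpha c_j(S)+\beta2^jx\big]\le3e^{-x}\qquad(0\le x\le2n).\tag{1}$$
*Then with high probability, for all $S$,*
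$$\sum_{j:\,2^j\le c(S)}|Z_j(S)|\le\big(\alpha+O(\beta\log n)\big)\,c(S).$$

No independence is assumed, which will matter in Section 4.3.

### 3.1 Short Forests

**LEMMA 3.1.** *Let $\rho$ be a pseudometric on $V$, let $K>0$, and put $\operatorname{vol}(G)=\sum_ew_e\rho(e)$. There is a set $F$ of pairs, each of connectivity at least $K/8$, such that every pair of connectivity at least $K$ is joined by a path in $F$, and*
$$\rho(F)\le16\operatorname{vol}(G)/K .$$

PROOF. After scaling the weights and $K$, we may regard $G$ as a multigraph with even degrees. We induct on the number of nodes, the empty graph being trivial.

Choose an inclusion-minimal nonempty $X\subseteq V$ with $c(X)<K/4$. One exists because $c(V)=0$. If $X=A\cup B$ is a nontrivial partition, then $2w(A,B)=c(A)+c(B)-c(X)>K/4$. So every nontrivial cut of $G[X]$ exceeds $K/8$. Also, $X$ separates no pair of connectivity at least $K$.

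*Inside $X$.* Let $D$ be the diameter of $X$, attained by a pair containing the node $a$. For $0\le s<D$, the ball $\{x\in X:\rho(a,x)\le s\}$ is a nontrivial cut of $G[X]$. Call it *thin* if its value in $G[X]$ is below $K/4$. The thin balls are nested and divide $X$ into layers. Let $G_0$ consist of the edges inside layers.

An edge leaving a layer leaves $X$ or crosses one of at most two adjacent thin balls. So each layer has cut value below $3K/4$ in $G$. Hence a pair in $X$ of connectivity at least $K$ lies in one layer and has connectivity at least $K/4$ in $G_0$. By Theorem 2.1(c), a forest $F_X$ in $G_0$ joins all these pairs and has $\rho(F_X)\le8\operatorname{vol}(G_0)/K$.

Now halve the weights of the edges of $G_0$ within $G[X]$. Every ball still has cut value at least $K/8$, because thin balls are unaffected and the others had value at least $K/4$. An edge $e$ crosses the ball for a set of radii of measure at most $\rho(e)$. Integrating over $s$ gives $\operatorname{vol}(G[X])-\operatorname{vol}(G_0)/2\ge KD/8$. Therefore
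$$\rho(F_X)\le\frac{16}K\Big(\operatorname{vol}(G[X])-\frac{KD}8\Big).\tag{2}$$

*Outside $X$.* Contracting $X$ preserves connectivities among the other nodes. Indeed, if a cut splits $X$, move all of $X$ to the side receiving most of its outgoing edges. This saves more than $K/8$ and adds at most $c(X)/2<K/8$.

Split off the contracted node by Theorem 2.1(b) and discard loops. We obtain a multigraph $G'$ on $V\setminus X$ with even degrees and the same connectivities. Fewer than $K/8$ edges are created, and each is longer than the two it replaces by at most $D$. Thus
$$\operatorname{vol}(G')\le\operatorname{vol}(G)-\operatorname{vol}(G[X])+KD/8.\tag{3}$$
Apply induction to $G'$ and add $F_X$. The length bound follows from (2) and (3). □

### 3.2 The Entropy of a Cut

Let $\pi_j(S)=(\chi_e(S))_{e:\lambda_e\ge2^j}$. Note that $\pi_j$ determines $\pi_{j+1}$. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, in nats.

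**LEMMA 3.2.** *If $S$ is a random set that always satisfies $c(S)\le C$, then $\sum_{j\in\mathbb Z}2^j\,\mathsf H(\pi_j(S))=O(C\log n)$.*

PROOF. Let $X_e=|\chi_e(S)|$ and $\Phi_j=\sum_ew_e\mathsf H(X_e\mid\pi_j)$. A bit of mean $q$ has entropy at most $q+q\ln(1/q)\le q(1+2\ln n)+n^{-2}$. Edges heavier than $C$ are never cut. Hence $0\le\Phi_j\le C(2+2\ln n)$. We claim that
$$2^j\,\mathsf H(\pi_j\mid\pi_{j+1})\le16\,(\Phi_{j+1}-\Phi_{j-3}+3C).\tag{4}$$

Condition on a value of $\pi_{j+1}$. Under the conditional law, let $q_e=\mathbb P[X_e=1]$, and give each edge the length
$$\ell_e=\mathsf I(X_e;\pi_{j-3})+3q_e .$$
Take a pair $f$ with $\lambda_f\ge2^{j-3}$ and any path $P$ in $G$ joining its ends. We show that $\mathsf H(\chi_f)\le\ell(P)$.

Let $p=\mathbb P[X_f=1]$, which we may assume is positive, and let $r_e=\mathbb P[X_e=1\mid X_f=1]$. A cut that separates $f$ meets $P$. So $\sum_{e\in P}r_e\ge1$ and $\sum_{e\in P}q_e\ge p$. Since $\pi_{j-3}$ determines $X_f$, the variational formula for relative entropy gives
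$$\mathsf I(X_e;\pi_{j-3})\ge p\,\mathrm{KL}(r_e\|q_e)\ge p\Big(r_e\ln\frac1p-\ln\mathbb E\,p^{-X_e}\Big)\ge p\,r_e\ln\frac1p-q_e .$$
Summing over $P$ yields $\ell(P)\ge p\ln(1/p)+2p\ge\mathsf H(\chi_f)$.

Let $\rho$ be the shortest-path distance for $\ell$, truncated at $\ln3$. Then $\mathsf H(\chi_f)\le\rho(f)$ whenever $\lambda_f\ge2^{j-3}$. Take $F$ from Lemma 3.1 with $K=2^j$. Differences of $\mathbf 1_S$ add along paths, so $(\chi_f)_{f\in F}$ determines $\pi_j$. Therefore
$$\mathsf H(\pi_j)\le\rho(F)\le16\cdot2^{-j}\sum_ew_e\ell_e .$$
Averaging over the value of $\pi_{j+1}$ proves (4).

Sum (4) over the $O(\log n)$ indices with $C/n<2^j\le C$. The terms $\Phi$ telescope, so the total is $O(C\log n)$. Since $\pi_j$ is constant for $2^j>C$, we have $\mathsf H(\pi_j)=\sum_{i\ge j}\mathsf H(\pi_i\mid\pi_{i+1})$. So $\sum2^j\mathsf H(\pi_j)$ over the same indices is at most twice that total. The indices with $2^j\le C/n$ contribute $O(C)$, because $\mathsf H(S)\le n$. □

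PROOF OF THEOREM 3.1. A nonzero cut value lies in $[w_e,n^2w_e]$ for some edge $e$. So at most $n^3$ powers of two $C$ have a cut with value in $(C/2,C]$. Fix one, and let $J$ be the set of at most $n^2$ indices with $E_j\ne\emptyset$ and $2^j\le C$.

Among distributions on $\{S:c(S)\le C\}$, choose one that maximizes $\sum_{j\in J}2^j\mathsf H(\pi_j)$. Let $\nu_j$ be the resulting law of $\pi_j$. The derivative of the objective toward any single $S$ is nonpositive. With Lemma 3.2, this says that for every $S$ with $c(S)\le C$,
$$\sum_{j\in J}2^j\ln\frac1{\nu_j(\pi_j(S))}\le\sum_{j\in J}2^j\mathsf H(\nu_j)=O(C\log n).\tag{5}$$

The event in (1) depends on $S$ only through $p=\pi_j(S)$. For each such $p$, apply (1) with
$$x=\min\{\ln(1/\nu_j(p)),\,n\}+(\kappa+6)\ln n .$$
Over all $p$, the failure probabilities sum to at most $3(1+2^ne^{-n})n^{-\kappa-6}$. Over all $j$ and $C$, they sum to at most $n^{-\kappa}$. If no failure occurs, add the bounds over $j$ and use (5) with $C/2<c(S)\le C$. □

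## 4. SPARSIFICATION

In this section $W\le2^n$. We add isolated nodes so that $n$ is a power of two. We also assume $\epsilon\ge1/n$, since otherwise we can afford to store every weight.

As in [2], a rough sparsifier tells us through which cut to read each edge. With arbitrary weights, every reading carries noise from the other edges of that cut. This causes two difficulties.

- The rough sparsifier is built in $O(\log(nW))$ rounds, and we can afford only one sketch for all of them. The cuts we query then depend on the noise. Section 4.1 bounds the noise on all cuts simultaneously.
- Selecting edges by noisy readings biases the sample and makes different edges dependent. Section 4.2 removes the bias and arranges the edges into a martingale.

We assume fully independent random bits until Section 4.3.

### 4.1 A Rough Sparsification

Let $k=\lceil C_1\ln n\rceil$ and $m=(C_2k)^2$, for large integer constants $C_1,C_2$. Let $\Lambda=2^{40}$ and $\eta=2^{-8}$. Let $\mathrm{Star}$ be the spanning star with center $1$ and unit weights, and let $\gamma_0$ be the least power of two that is at least $n^2W$. The algorithm appears in Figure 1.

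---

**Algorithm ROUGH-SPARSIFICATION**

1. Give every pair $k$ *copies*. Each copy $a$ inherits $\chi_a$ from its pair and receives a multiplier $t_a$ and a uniform vector $\phi_a\in\{\pm1\}^m$. Maintain the node sketch $y$ in which $\psi_e$ is the sum of $t_a\phi_a$ over the copies of $e$. Write $g_{ab}=\langle\phi_a,\phi_b\rangle/m$.
2. Set $\tilde G\leftarrow2\gamma_0\,\mathrm{Star}$.
3. For $\gamma=\gamma_0,\gamma_0/2,\dots,1/(2n)$:

   (a) For each copy $a$, let $S_a$ be a minimum cut of $\tilde G$ separating its pair, and let $\tilde\lambda_a$ be the value of that cut. Set $x\leftarrow0$.

   (b) For $\Delta=N,N/2,\dots,32$, compute for all $a$
   $$\hat z_a=\chi_a(S_a)\Big(\frac{\langle\phi_a,y(S_a)\rangle}m-\sum_{b\ne a}\chi_b(S_a)g_{ab}x_b\Big),$$
   and then set $x_a\leftarrow\hat z_a\mathbf 1[\hat z_a>\Delta\tilde\lambda_a/16]$ for all $a$.

   (c) *Accept* $a$ if $21\tilde\lambda_a\le x_a\le\Lambda\tilde\lambda_a$. Replace $\tilde G$ by $1.5\gamma\,\mathrm{Star}$, plus weight $x_a/(16k)$ on the pair of each accepted copy $a$.
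4. Return $\tilde G$.

**Figure 1:** The rough algorithm. Only Step 1 reads the stream.

---

Fix $\gamma$. In the next two lemmas, $c$, $\lambda$, $E_j$, and $c_j$ refer to the graph $G+\gamma\,\mathrm{Star}$, while $w$ and $c_G$ refer to $G$. For a copy $a$ of $e$, put $z_a=w_et_a$ and $\lambda_a=\lambda_e$. Call $a$ *large* if $z_a>\lambda_a$, and *small* otherwise.

**LEMMA 4.1.** *With high probability, at most $6kn$ copies are large, and the following hold for all copies $a$, all sets $S$, and both $(p,q)\in\{(100,\Lambda/2),(20,5\Lambda)\}$:*
$$\Big|\sum_{b\ne a,\ b\text{ small}}\chi_b(S)g_{ab}z_b\Big|\le\eta\,c(S),\tag{6}$$
$$\sum_{b\ne a,\ b\text{ large}}|\chi_b(S)g_{ab}|\,\lambda_b\le\eta\,c(S),\tag{7}$$
$$\Big|\frac1k\sum_b|\chi_b(S)|\,z_b\mathbf 1[p\lambda_b\le z_b\le q\lambda_b]-c_G(S)\ln\frac qp\Big|\le\eta\,c(S).\tag{8}$$

PROOF. By Lemma 2.1 and Theorem 2.1(a), the expected number of large copies is at most $kn$. The Chernoff bound gives the first claim.

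Fix $a$. Each of the three sums has independent terms $Y_b$. For each sum, let $Z_j(S)$ be the contribution of the copies of pairs in $E_j$, minus its mean.

In (6) and (7), $|Y_b|\le|g_{ab}|\min\{z_b,\lambda_b\}$. The variable $\sqrt m\,g_{ab}$ is a normalized sum of random signs, so it is subgaussian, and it is independent of $z_b$. Take $\theta=\sqrt m/2^{j+1}$. For a copy $b$ of $e\in E_j$, Lemma 2.1 gives
$$\mathbb E\big[Y_b^2e^{\theta|Y_b|}\big]\le\mathbb E\big[g_{ab}^2e^{\sqrt m|g_{ab}|}\big]\cdot2w_e\lambda_e=O(2^jw_e/m).$$
Lemma 2.2 now gives (1) with $\alpha=O(k/\sqrt m)$ and $\beta=2/\sqrt m$. The sum in (6) has mean zero, and the sum in (7) has mean at most $kc(S)/\sqrt m$. By Theorem 3.1, both are $O((k+\log n)/\sqrt m)\,c(S)$ in absolute value, for all $S$. This is at most $\eta c(S)$ for large $C_2$. Take a union bound over $a$.

In (8), $|Y_b|\le10\Lambda2^j/k$ and $\mathbb EY_b^2=O(2^jw_e/k^2)$. Take $\theta=\theta_0k/2^j$ with $\theta_0\le1/(10\Lambda)$. Then (1) holds with $\alpha=O(\theta_0)$ and $\beta=1/(\theta_0k)$. By Lemma 2.1, each pair $e\in\delta S$ contributes $w_e\ln(q/p)\pm O(\lambda_e/N)$ in expectation. So the left side of (8) is
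$$O\big(\theta_0+1/(\theta_0C_1)+n^2/N\big)\,c(S).$$
Choose $\theta_0$ small and then $C_1$ large. □

The next lemma is deterministic, so it does not matter how $\tilde G$ depends on the sketch.

**LEMMA 4.2.** *Assume (6)–(8). If $c\le c_{\tilde G}\le4c$ on all cuts at the start of round $\gamma$, then $c\le c_{\tilde G}\le2c$ on all cuts at its end. Throughout the round, $x$ is supported on large copies.*

PROOF. The hypothesis gives $\lambda_a\le c(S_a)\le\tilde\lambda_a\le4\lambda_a$. We claim that at the start of iteration $\Delta$,
$$x_a=0\ \text{ for small }a,\qquad|x_a-z_a|\le\Delta\lambda_a\ \text{ for large }a.$$
This holds for $\Delta=N$, since $z_a\le N\lambda_a$. Because $y(S)=\sum_b\chi_b(S)z_b\phi_b$, bounds (6) and (7) give
$$|\hat z_a-z_a|=\Big|\sum_{b\ne a}\chi_b(S_a)g_{ab}(z_b-x_b)\Big|\le\eta(1+\Delta)\,c(S_a)\le\Delta\lambda_a/32 .$$
If $\hat z_a$ is kept, then $z_a>\Delta\lambda_a/32\ge\lambda_a$, so $a$ is large. If it is discarded, then $z_a\le\Delta\lambda_a/4+\Delta\lambda_a/32\le\Delta\lambda_a/2$. This proves the claim for $\Delta/2$.

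In the last iteration, $|\hat z_a-z_a|\le\lambda_a$ for all $a$. So every accepted copy has $20\lambda_a\le z_a\le5\Lambda\lambda_a$ and $|x_a-z_a|\le z_a/20$. Conversely, every copy with $100\lambda_a\le z_a\le\Lambda\lambda_a/2$ is accepted. We have
$$0.95\ln(\Lambda/200)/16>1.3,\qquad1.05\ln(\Lambda/4)/16<1.8 .$$
By (8), the accepted copies contribute between $1.3c_G(S)-\eta c(S)$ and $1.8c_G(S)+\eta c(S)$ to the cut $S$. After adding $1.5\gamma\,\mathrm{Star}$, the total lies in $[c(S),2c(S)]$. □

**THEOREM 4.1.** *With fully independent random bits,* ROUGH-SPARSIFICATION *uses $O(n\log^2n)$ measurements and, with high probability, returns a graph with $O(n\log n)$ edges such that*
$$c_G(S)\le c_{\tilde G}(S)<2c_G(S)+1\quad\text{for all }S.\tag{9}$$

PROOF. There are $O(n)$ values of $\gamma$, so Lemma 4.1 holds for all of them with high probability. The hypothesis of Lemma 4.2 holds in the first round, because every cut of $G$ is at most $\gamma_0$. Halving $\gamma$ reduces each cut by at most a factor of two, so each round supplies the hypothesis for the next. In the last round, $\gamma\,\mathrm{Star}$ contributes less than $1/2$ to any cut. □

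### 4.2 An Accurate Sparsification

Fix a graph $\tilde G$ satisfying (9). The symbols $c$, $\lambda$, $E_j$, and $c_j$ now refer to $G$.

Call a pair *live* if its connectivity in $\tilde G$ is at least $1$. By (9), these are exactly the pairs with $\lambda_e>0$. Choose a minimum cut of $\tilde G$ for each live pair. List these cuts as $S_1,S_2,\dots$, in order of their values $\tau_1\le\tau_2\le\cdots$ in $\tilde G$. Let $F_i$ be the set of live pairs that are first separated by $S_i$. For $e\in F_i$, the connectivity of $e$ in $\tilde G$ is $\tau_i$. Hence
$$\lambda_e\le c(S_i)\le\tau_i\le3\lambda_e\qquad(e\in F_i).\tag{10}$$
Moreover, every edge of $G$ that crosses $S_i$ lies in $F_1\cup\dots\cup F_i$.

Let $T=\lceil C_3\epsilon^{-2}\ln n\rceil$ and $R=\lceil C_4\ln n\rceil$, for large constants $C_3,C_4$. The algorithm in Figure 2 uses random bits independent of those in Figure 1.

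---

**Algorithm ACCURATE-SPARSIFICATION**

1. Keep $2T$ independent *repetitions*. In each, a pair $e$ receives a multiplier $t_e$ and a uniform vector $\sigma_e\in\{\pm1\}^{5R}$. Maintain the node sketch $y$ with $\psi_e=t_e\sigma_e$.
2. For each $i$, each $e\in F_i$, and each repetition $r$:

   (a) Form the readings $\zeta_l=\chi_e(S_i)\,\sigma_{e,l}\,y(S_i)_l$ for $l\le5R$.

   (b) Let $Q=\frac1{2R}\sum_{l=1}^R(\zeta_{2l-1}-\zeta_{2l})^2$. Call $r$ *quiet for $e$* if $Q\le(12\tau_i)^2$.

   (c) Split the other $3R$ readings into three batches of size $R$, with averages $\hat z_0,\hat z_1,\hat z_2$. Set
   $$X_{e,r}=\begin{cases}4\tau_i\,\hat z_1\hat z_2/\hat z_0^{\,2}&\text{if }\hat z_0\ge4\tau_i,\\0&\text{otherwise.}\end{cases}$$
3. Let $I_{e,r}$ indicate that $r$ is among the first $T$ repetitions that are quiet for $e$. Return the graph $H$ in which each live pair has weight $\frac1T\sum_rI_{e,r}X_{e,r}$, rounded up to a multiple of $1/N$.

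**Figure 2:** The accurate algorithm. Step 1 runs in the same pass as Step 1 of Figure 1.

---

Within a repetition, write $z_e=w_et_e$. For $e\in F_i$, a reading equals $z_e+\xi_l$, where
$$\xi_l=\chi_e(S_i)\,\sigma_{e,l}\sum_{f\ne e}\chi_f(S_i)\,\sigma_{f,l}\,z_f .$$
Neither the noise $\xi_l$ nor the statistic $Q$ depends on $t_e$.

**LEMMA 4.3.** *With high probability, every $e\in F_i$ has at least $T$ quiet repetitions, and in each of them $|\hat z_s-z_e|\le\tau_i$ for $s=0,1,2$.*

PROOF. Write $\tau=\tau_i$ and $\nu^2=\sum_{f\in\delta S_i\setminus\{e\}}z_f^2$. Given the multipliers, $Q$ is an average of $R$ independent nonnegative variables, each with mean $\nu^2$ and second moment at most $3\nu^4$.

By Lemma 2.1 and (10), the probability that $z_f>12\tau$ for some $f\in\delta S_i$ is at most $1/12$. Outside this event, $\nu^2\le\sum_{f\in\delta S_i}\min\{z_f,12\tau\}^2$, and this sum has mean at most $24\tau^2$. By Markov's inequality, a repetition is quiet with probability at least $1-1/12-24/144=3/4$. So fewer than $T$ are quiet with probability at most $e^{-T/4}$.

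Now fix the multipliers. If $\nu^2>288\tau^2$, quietness requires $Q<\nu^2/2$. By the lower-tail bound for sums of nonnegative variables, this has probability at most $e^{-R/24}$. If $\nu^2\le288\tau^2$, Hoeffding's inequality gives $\mathbb P[|\hat z_s-z_e|>\tau]\le2e^{-R/576}$. Take a union bound over pairs and repetitions. □

For the analysis, define $\bar X_{e,r}$ like $X_{e,r}$, but replace $\hat z_s$ by $z_e$ whenever $|\hat z_s-z_e|>\tau_i$. On the event of Lemma 4.3, $I_{e,r}\bar X_{e,r}=I_{e,r}X_{e,r}$. The modified averages differ from each other by at most $2\tau_i$, so we always have
$$\bar X_{e,r}\ne0\ \Longrightarrow\ z_e\ge3\tau_i\ \text{ and }\ \tau_i\le\bar X_{e,r}\le9\tau_i .\tag{11}$$

The product $\hat z_1\hat z_2$ estimates $z_e^2$. It cancels the density $w_e/z^2$ of $z_e$, and what remains is an integral that a shift of $\hat z_0$ does not change.

**LEMMA 4.4.** *Fix $e\in F_i$ and $r$. Condition on all random bits except the multiplier of $e$ in repetition $r$ and the signs of $e$ in batches 1 and 2 of that repetition. Then $I_{e,r}$ is determined, and $|\mathbb E\bar X_{e,r}-w_e|=O(\lambda_e/N)$.*

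PROOF. The conditioning fixes $Q$, the other repetitions, and the modified noise $\xi\in[-\tau_i,\tau_i]$ of batch 0. The modified noises of batches 1 and 2 are odd functions of disjoint sets of free signs. So they have mean zero and are independent of each other and of $t_e$. Hence $\mathbb E\bar X_{e,r}=\mathbb Ef(z_e)$, where
$$f(x)=\frac{4\tau_i\,x^2}{(x+\xi)^2}\,\mathbf 1[x+\xi\ge4\tau_i].$$
This function vanishes below $3\tau_i>w_e$. It has one jump and is then monotone, so its total variation is $O(\tau_i)$. For every $\xi$,
$$\int_0^\infty f(x)x^{-2}dx=\int_{4\tau_i}^\infty4\tau_i\,u^{-2}du=1 .$$
Apply Lemma 2.1 and (10). □

**THEOREM 4.2.** *Assume (9) and fully independent random bits.* ACCURATE-SPARSIFICATION *uses $O(\epsilon^{-2}n\log^2n)$ measurements. With high probability, $H$ is an $\epsilon$-sparsification of $G$, and every $U\subseteq V$ spans at most $12T|U|$ edges of $H$.*

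PROOF. Fix $j$ and $S$. Let $P_i=F_i\cap E_j\cap\delta S$ and
$$Y_{r,i}=\frac1T\sum_{e\in P_i}I_{e,r}(\bar X_{e,r}-w_e).$$
Order the steps $(r,i)$ lexicographically. At step $(r,i)$, reveal the bits of the pairs in $F_i$ for repetition $r$. The sequence $Y_{r,i}$ is adapted, because all edges crossing $S_i$ lie in $F_1\cup\dots\cup F_i$.

Suppose $P_i\ne\emptyset$, so that $\tau_i\le6\cdot2^j$. Let $\mu=w(P_i)/\tau_i\le1$, and let $M$ count the pairs $e\in P_i$ with $z_e\ge\tau_i$ in repetition $r$. Then $M$ is independent of the past, and it is a sum of independent indicators with $\mathbb EM\le\mu$. Hence
$$\mathbb E[M^2e^M]\le\mathbb Ee^{3M}-1=O(\mu).$$
By (11), $|Y_{r,i}|\le9\tau_i(M+\mu)/T$. Take $\theta=\theta_0\epsilon T/2^j$ with $\theta_0\le1/54$. Given the past,
$$\mathbb E\big[Y_{r,i}^2e^{\theta|Y_{r,i}|}\big]\le\frac{81\tau_i^2}{T^2}\,\mathbb E\big[(M+\mu)^2e^{M+\mu}\big]=O\Big(\frac{2^jw(P_i)}{T^2}\Big).$$
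Over all steps, these bounds sum to $O(2^jc_j(S)/T)$.

Let $Z_j(S)$ be the sum of the $Y_{r,i}$ minus their conditional means. Lemma 2.2 gives (1) with $\alpha=O(\theta_0\epsilon)$ and $\beta=1/(\theta_0\epsilon T)$. By Lemma 4.4, the conditional means total $O(n^2/N)c(S)$ in absolute value, over all steps and all $j$.

On the event of Lemma 4.3, $\sum_rI_{e,r}=T$ for every live pair. So before rounding, $c_H(S)-c(S)$ is the sum of the $Y_{r,i}$ over all steps and all $j$. By (11), $H$ is a subgraph of $G$ with positive weights. Rounding therefore adds at most $c(S)/N$ to the cut. Theorem 3.1 gives, for all $S$,
$$|c_H(S)-c(S)|=O\Big(\theta_0\epsilon+\frac{\epsilon}{\theta_0C_3}+\frac{n^2}N\Big)c(S).$$
This is at most $\epsilon c(S)$ if we choose $\theta_0$ small and then $C_3$ large.

Finally, each edge of $H$ has $z_e\ge\lambda_e$ in some repetition. By Theorem 2.1(a), the expected number of such occurrences among the edges inside $U$ is at most $2T|U|$. The number exceeds $12T|U|$ with probability at most $2^{-12T|U|}$. Take a union bound over the at most $n^s$ sets of each size $s\ge1$. □

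### 4.3 Derandomization

The derandomization in [2] costs a logarithmic factor. To avoid it, we apply the generator of Impagliazzo, Nisan, and Wigderson [17] to blocks of the adjacency matrix. A small block affects few nodes, so the seed lengths of the levels form a geometric series.

Place the $b$ random bits of the pair $\{u,v\}$, $u<v$, in cell $(u,v)$ of an $n\times n$ array. Halve the array recursively, alternating between rows and columns. A block at height $h\le2\log_2n$ has $2^h$ cells and involves at most $3\cdot2^{h/2}$ nodes.

Call an event *$B$-local* if the following holds for every block of height $h\ge1$ and every fixing of the cells outside it. Two players, each holding one half of the block, can decide the event by a deterministic protocol with at most $B2^{h/2}$ bits of communication.

**LEMMA 4.5.** *There is a generator with seed length $O(b+Bn+n\log n)$ that changes the probability of every $B$-local event by at most $e^{-2n}$. Each cell is computable in time polynomial, and space linear, in the seed length.*

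PROOF. Let $\mathcal G_0(x)=x$ and
$$\mathcal G_h(x,y)=\big(\mathcal G_{h-1}(x),\ \mathcal G_{h-1}(\Gamma_h(x,y))\big).$$
Here $\Gamma_h(x,y)$ is the $y$th neighbor of $x$ in an expander of degree $2^{O(d_h)}$ whose normalized nontrivial eigenvalues are at most $2^{-d_h}$ in absolute value, and $d_h=B2^{h/2}+4n$. Powers of the Margulis–Gabber–Galil graphs [13] suffice and meet the time and space bounds. The seed length is $O(b+\sum_hd_h)$, as claimed.

Pass from the generator to independent cells one block at a time, from the top down. Each step replaces the two correlated seeds of a block's halves by independent seeds. Fix all seeds outside that block. The event is then a disjoint union of at most $2^{B2^{h/2}}$ rectangles in the two seeds. By the expander mixing lemma, the probability of each rectangle changes by at most $2^{-d_h}$. There are fewer than $n^2$ steps, so the total change is at most $n^22^{-4n}\le e^{-2n}$. □

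**THEOREM 4.3 (MAIN THEOREM).** *Let $0<\epsilon\le1/2$ and $W\le2^n$. There is a one-pass algorithm for turnstile graph streams that, with high probability, returns an $\epsilon$-sparsification with $O(\epsilon^{-2}n\log n)$ edges. It maintains $O(\epsilon^{-2}n\log^2n)$ non-adaptive linear measurements, and its update and decoding times are polynomial. Including random bits and decoding, it uses*
$$O\big(\epsilon^{-2}n\log^2n\,\log(nW)\big)\text{ bits.}$$

PROOF. Run both sketches, using two independent seeds for Lemma 4.5. The input graph is fixed, so it is known to the players below.

*The rough sketch.* Lemma 4.1 uses independence only to bound the number of large copies and to establish instances of (1). Each of these events compares a sum with fixed thresholds. Each term of the sum is determined by one cell and the single vector $\phi_a$. The terms are multiples of $1/(2nNmk)$ and have magnitude $\mathrm{poly}(n)W$. The players can decide the event by announcing $\phi_a$, if one of them holds it, and then their partial sums. So these events are $O(\log^2n+\log W)$-local.

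Under the generator, the bound $2e^{-x}$ from Lemma 2.2 becomes $2e^{-x}+e^{-2n}$. This is at most $3e^{-x}$ for $x\le2n$. Thus Theorem 3.1 still applies, and Theorem 4.1 remains true.

*The accurate sketch.* Fix $\tilde G$, and consider the event that $H$ satisfies the conclusion of Theorem 4.2. Let $U$ be the node set of a block. The players first exchange their contributions to the counters of $U$, using $O(TR|U|\log(nW))$ bits. Both now know the entire sketch.

The output weight of a pair depends only on the sketch, on $\tilde G$, and on that pair's own cell. So each player can decode its own half and everything outside the block. A player who finds more than $12T|U|$ edges in its half, or a weight outside $[0,2n^2W]$, announces failure. Otherwise it sends its edges and their weights, using $O(T|U|\log(nW))$ bits. Both players then know $H$. So the event is $O(TR\log(nW))$-local, and Theorem 4.2 remains true.

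*Space.* After scaling by $N$, every final counter is an integer of magnitude $\mathrm{poly}(n)W$. We keep the counters modulo a sufficiently large number of $O(\log(nW))$ bits, so intermediate values do not matter. The counters and both seeds fit the stated bound.

The rough decoder stores $O(kn)$ nonzero numbers, each of $O(\log(nW)+\log^2n)$ bits, and aborts if it would need more. The cuts $S_a$ and $S_i$ are not stored. They are recomputed when needed by a fixed maximum-flow algorithm on the sparse graph $\tilde G$. All of this takes polynomial time and stays within the same space bound. □

## 5. LOWER BOUNDS

Both bounds hold even if the algorithm has free access to random bits. They use the standard device of stacking instances at geometrically growing weights and deleting the heavier ones, as in [12].

For the first bound we need two published results.

- *Nelson and Yu [25, Section 4].* Alice holds $X_1,\dots,X_q\subseteq[q]$, and Bob holds $Y_i\subsetneq X_i$ for each $i$. Bob must name an element of every $X_i\setminus Y_i$. A public-coin one-way protocol that succeeds with probability $1/2$ needs $\Omega(q\log^3q)$ bits. By the minimax principle, this also holds on average over some input distribution $\mathcal D$.
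- *Harsha, Jain, McAllester, and Radhakrishnan [16].* For jointly distributed $X$ and $M$, Alice, given $X$ and public coins, can let Bob sample $M$ from its conditional law with a message of expected length $O(\mathsf I(X;M)+1)$.

**THEOREM 5.1.** *Let $\epsilon\le1/2$ and $1\le W\le2^{\sqrt n}$. A one-pass algorithm for turnstile graph streams that returns an $\epsilon$-sparsification with probability at least $2/3$ uses $\Omega(n\log^2n\log(nW))$ bits.*

PROOF. Let the algorithm use $s$ bits. Put $D=4n^2$, $L=1+\lfloor\log_DW\rfloor$, and $q=\lfloor n/(2L)\rfloor=\Omega(\sqrt n)$. Take disjoint node sets $A_0,\dots,A_{L-1},B_0,\dots,B_{L-1}$, each of size $q$.

For each $(a,l)$, draw an independent input $X^{a,l}$ for Alice from $\mathcal D$. Insert it as a bipartite graph between $A_a$ and $B_l$, in which the $i$th node of $A_a$ has neighborhood $X^{a,l}_i$ and every edge has weight $D^l$. Let $M$ be the resulting memory state.

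Order the $L^2$ inputs by decreasing $l$. By the chain rule, some $X^{a,l}$ has mutual information at most $s/L^2$ with $M$, given the earlier inputs and the algorithm's random bits. Make those inputs and bits public. Alice places her own input at $(a,l)$ and draws the later ones privately. By [16], Bob can sample $M$ after an expected $O(s/L^2+1)$ bits.

Bob deletes the inputs with weight above $D^l$, which are public. He also deletes the edges at $(a,l)$ that correspond to his own sets. He then asks for a sparsifier $H$. Suppose it is correct.

Each node of $A_a$ still has an edge of weight $D^l$, so its weighted degree in $H$ is at least $D^l/2$. The lighter edges form the cut of $B_0\cup\dots\cup B_{l-1}$, which has value at most $D^l/16$. Their total weight in $H$ is therefore below $D^l/2$. Since $H$ is a subgraph, it contains a surviving edge from every node of $A_a$ to $B_l$. These edges solve Bob's problem.

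Cutting off the message at six times its expected length leaves success probability at least $1/2$. Hence $s/L^2+1=\Omega(q\log^3q)$. This gives $s=\Omega(nL\log^3n)=\Omega(n\log^2n\log(nW))$. □

The second bound uses the fact, underlying [4, 8], that approximate cut values nearly determine a graph of degree about $\epsilon^{-2}$.

**THEOREM 5.2.** *Under the hypotheses of Theorem 5.1, if also $W\ge n$ and $\epsilon\ge n^{-1/3}$, then the algorithm uses $\Omega(\epsilon^{-2}n\log n\log W)$ bits.*

PROOF. For $\epsilon>10^{-3}$, this follows from Theorem 5.1. Otherwise let $q=\lfloor n/2\rfloor$ and $d=\lfloor(10^3\epsilon)^{-2}\rfloor$. A greedy choice gives a code $\mathcal C\subseteq\{0,1\}^q$ with at least $(q/4d)^{d/2}=n^{\Omega(d)}$ words, each with $d$ ones, at pairwise Euclidean distance at least $\sqrt d$.

Let $L=\lfloor\log_{100}W\rfloor$. Draw $q\times q$ matrices $X^0,\dots,X^{L-1}$ whose rows are independent uniform codewords. Stream the bipartite graph with weight matrix $\sum_l100^lX^l$.

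Given the memory state and the matrices above index $l$, delete those matrices and ask for a sparsifier. Suppose it is correct. Let $A$ and $A'$ be the weight matrices of the remaining graph and of the sparsifier, both divided by $100^l$. Each row of $A$ is within distance $\sqrt d/99$ of the corresponding row of $X^l$, and the entries of $A$ sum to at most $2qd$.

The weight between disjoint node sets $P$ and $P'$ is $(c(P)+c(P')-c(P\cup P'))/2$. So every submatrix of $A-A'$ has sum at most $3\epsilon qd$ in absolute value. Hence $x^{\mathsf T}(A-A')y\le12\epsilon qd$ for all sign vectors $x,y$. Choose $y$ at random and $x$ optimally. Khintchine's inequality gives
$$\sum_i\|A_i-A'_i\|_2\le12\sqrt2\,\epsilon qd\le0.017\,q\sqrt d .$$
So for at least half the rows $i$, the codeword nearest to $A'_i$ is $X^l_i$.

A uniformly random row of $X^l$ is thus recovered with probability at least $1/3$. By Fano's inequality and the independence of the rows, the state has mutual information $\Omega(q\log|\mathcal C|)$ with $X^l$, given the heavier matrices and the random bits. Summing over $l$ by the chain rule gives $\Omega(Lqd\log n)$ bits. □
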